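# Optimal Misclassification Exponents for Privacy-Preserving Community Detection in Locally Distributed Multiple Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L$ layers of a multi-layer stochastic block model with $n$ nodes and density $\rho$ are stored on $m$ machines, $s$ layers on each. Every machine sends one $\epsilon$-edge-private message to a server. For layers perturbed by randomized response, Guo, Li, Chang and Ma (2023) proved a misclassification bound that decays polynomially in $\sqrt L\,\theta$, where $\theta$ is the signal-to-noise ratio of one perturbed layer. With the same mechanism, the same order of communication and polynomial time, we obtain the rate $e^{-cL\theta}$, down to exact recovery. The number of machines and their heterogeneity are unrestricted, and the exponent has the optimal order even for pooled data. We then optimize over all private mechanisms. For $\epsilon\le1$, the minimax exponent has order $\epsilon Ln\rho$ when $\epsilon sn\rho$ and $\epsilon n^2\rho$ exceed a constant, and order $\epsilon^2Lsn^3\rho^4$ when $sn\rho\le1/2$. For fixed $\epsilon$ and $s\le n$, it therefore drops by a factor $ns^2$ over a bounded range of the local degree $sn\rho$.

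## 1 Introduction

Several organizations often record different relations among the same people. Their networks may share one community structure, yet the edges are sensitive and costly to move. The multi-layer stochastic block model (SBM) describes such data. The task is to recover its communities when each data holder sends a single differentially private (DP) message.

Guo, Li, Chang and Ma (2023) formulated this problem and proposed the algorithm ppDSC. Each layer is perturbed by randomized response (RR), which keeps an edge with probability $q$ and a non-edge with probability $q'$. The machines compute eigenvectors of debiased squared adjacency matrices, and the server aligns and averages them. Put

$$\nu=\frac{q\rho+1-q'}{(q+q'-1)^2},\qquad \theta=\frac{n\rho^2}{\nu},\qquad \chi=\frac{1-q'}{(q+q'-1)\rho}.$$

Their main result (Theorems 4 and 5 there) bounds the misclassification rate by a constant times

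$$\max\left\{\frac{\log^2(L+n)}{L\theta^2},\ \frac{(1+\chi)^4}{n^2}\right\}.\tag{1}$$

Its hypotheses include

$$\sqrt s\,\theta\gtrsim\log(s+n),\qquad \chi\lesssim\sqrt n,\qquad m\lesssim\frac{\sqrt L\,\theta}{\log(s+n)},\qquad \epsilon\le\alpha_1\log n\quad(\alpha_1<1),\tag{2}$$

together with a rank condition and a bound on the heterogeneity of the machines.

Two questions remain. How accurately can one round recover the communities from RR-perturbed layers? And how accurate can one round be if the machines may use any private mechanism? Our contributions are as follows.

First, we replace (1) by $e^{-cL\theta}+n^{-9}$ under weaker hypotheses (Theorem 2). The local signal condition loses its logarithm, and the conditions on $m$, heterogeneity and rank disappear. Local eigenvectors are never averaged. Each machine uses them only to score the nodes, and the server concatenates the scores. The machines therefore need not agree on a basis, or even see the same communities.

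Second, we consider machines that may compute on their raw layers (Theorem 3). Above a local degree of order $1/\epsilon$, one round matches a curator who holds all the data. Below local degree $1/2$, a different protocol sends $2n$ bits per machine and attains the exponent $\epsilon^2Lsn^3\rho^4$.

Third, we prove that all three exponents have the optimal order (Theorem 4). The last lower bound holds for arbitrary private messages, with no limit on length or computation. Its proof expresses the score function through second differences of the mechanism and bounds them by percolation.

| Input of a machine | Main local condition | Exponent | Optimal among |
|---|---|---|---|
| RR-perturbed layers | $\sqrt s\,\theta\ge C$ | $L\theta$ | all estimators from the pooled RR layers |
| raw layers | $\epsilon sn\rho\ge C$ | $\epsilon Ln\rho$ | all $\epsilon$-edge-DP estimators |
| raw layers | $sn\rho\le1/2$ | $\epsilon^2Lsn^3\rho^4$ | all one-round $\epsilon$-private protocols |

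### 1.1 Related work

For pooled data, Lei and Lin (2023) introduced the bias-adjusted sum of squared adjacency matrices, on which our local spectral step is based. Lei, Zhang and Zhu (2023) gave evidence that its $\sqrt L$ scaling is a computational limit. Exponential rates and refinement of an initial estimate are developed for one layer by Zhang and Zhou (2016) and Gao et al. (2017), and for assortative layers by Chen, Liu and Ma (2022). Agterberg, Lubberts and Arroyo (2022) obtain exponential bounds under signal conditions on the individual layers. Our layer weights resemble the core tensor of Jing et al. (2021). None of these works imposes privacy.

RR in a single SBM is studied by Hehir, Slavković and Niu (2022) and Seif et al. (2022). Zhen, Xu and Wang (2024) prove consistency for perturbed multi-layer networks. Guo, He, Chang and Ma (2025) extend eigenspace aggregation to transfer learning and distinguish untrusted from trusted machines, as we do. For a single two-community network held by a curator, Chen et al. (2023) obtained the exponent $\epsilon n\rho$ and a matching lower bound, using the exponential mechanism followed by private voting. Theorems 3(a) and 4(b) extend that result to heterogeneous layers on many machines. Recent efficient algorithms for a single network include Cohen-Addad et al. (2026) and Chen, Narayanan Sridharan and Steurer (2026).

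Fisher information is used for private lower bounds by Barnes, Chen and Özgür (2020) and Cai, Chakraborty and Vuursteen (2024). Percolation bounds on posterior correlations appear in Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020). Theorem 4(c) draws on both ideas. To our knowledge, the exponent for sparse machines and the resulting transition are new.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $e_a$ for a coordinate vector, and $A[U,U']$ for a submatrix. The map $\operatorname{clip}(\cdot,t)$ truncates entries to $[-t,t]$. Positive constants $c,C,C_0$ depend only on the fixed parameters $K,\alpha,\gamma$ of Section 4, and $n$ is assumed to exceed such a constant.

### 1.3 Organization

Section 2 sets up the problem, Section 3 gives the algorithms, and Section 4 states the error bounds. Section 5 lists what remains open. Proofs and auxiliary lemmas are in Appendices A and B.

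## 2 Problem formulation

### 2.1 The model for locally stored layers

Node $v\in[n]$ has label $g_v\in[K]$, where $K\ge2$ is fixed and known. The membership matrix is $\Theta\in\{0,1\}^{n\times K}$, and community $k$ has $n_k$ nodes. The layers $A_1,\dots,A_L$ are symmetric with zero diagonal, and their entries above the diagonal are independent:

$$A_{l,uv}\sim\operatorname{Bernoulli}\big(\rho B_l(g_u,g_v)\big).$$

Here $0<\rho\le1$, and the symmetric matrices $B_l\in[0,1]^{K\times K}$ are unknown. Machine $i\in[m]$ holds the layers indexed by $S_i$, with $|S_i|=s=L/m$. We call $d=sn\rho$ the *local degree*. The misclassification rate is

$$\operatorname{err}(\hat g,g)=\min_\pi\frac1n\#\{v:\hat g_v\ne\pi(g_v)\},$$

where $\pi$ ranges over permutations of $[K]$.

### 2.2 Differential privacy and one-round protocols

A randomized map is *$\epsilon$-edge-DP* if changing one edge of one layer changes the probability of every output event by a factor of at most $e^\epsilon$.

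**Definition 1.** In a *one-round $\epsilon$-private protocol*, all parties may share randomness that is independent of the data. Each machine sends one message, computed from its own layers, the shared randomness and its own coins. For each value of the shared randomness, the message must be $\epsilon$-edge-DP. The server then outputs $\hat g$.

RR with $1/2<q,q'\le1$ produces $\tilde A_l$ by keeping each one with probability $q$ and each zero with probability $q'$, independently. It is $\epsilon$-edge-DP when

$$q\le e^\epsilon(1-q')\quad\text{and}\quad q'\le e^\epsilon(1-q).\tag{3}$$

Following Guo et al. (2023), we debias the off-diagonal entries:

$$\bar A_{l,uv}=\frac{\tilde A_{l,uv}-(1-q')}{q+q'-1}.$$

This variable has mean $\rho B_l(g_u,g_v)$ and variance at most $\nu$. It differs from its mean by at most $\beta:=1/(q+q'-1)$, and $\beta\le\nu/\rho$.

An *untrusted* machine sees only its $\tilde A_l$. A *trusted* machine sees its $A_l$. The server is untrusted in both cases.

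## 3 Privacy-preserving algorithms for locally distributed networks

In each algorithm the server obtains a vector $Y_v$ for every node and applies **$K$-medians**. It chooses the $K$ centers among the $Y_v$ that minimize the total $\ell_1$ distance from the points to their nearest centers, and labels each node by its nearest center. For fixed $K$ this takes polynomial time. The tuning constant $\delta$ is small, depends only on $K,\alpha,\gamma$, and has an integer reciprocal.

### 3.1 Untrusted machines

A machine first extracts test vectors from a reference set of nodes. It then estimates a $K\times K$ weight for each layer, which prevents assortative and disassortative layers from cancelling. The resulting score of a node is linear in that node's edges.

**Algorithm 1.** Let $N=\lfloor n/9\rfloor$. Use the shared randomness to draw six disjoint sets of $N$ nodes uniformly. Call the first three $U_1,U_2,U_3$ and their union $R$. Call the union of the other three $R'$.

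1. Machine $i$ computes the top $K$ left and right singular vectors $V_1,V_2$ of
$$\hat W_i=\frac1{sN^2\rho^2}\sum_{l\in S_i}\bar A_l[U_1,U_3]\,\bar A_l[U_3,U_2],$$
and sets $F_j=\operatorname{clip}(\sqrt N\,V_j,1/\delta)$.
2. For $l\in S_i$ it computes $\hat\Omega_l=\operatorname{clip}\big(F_2^\top\bar A_l[U_2,U_1]F_1/(N^2\rho),\,2\big)$.
3. For each $v\notin R$ it sends
$$Y_{i,v}=\frac1{sN\rho}\sum_{l\in S_i}\bar A_l[v,U_2]\,F_2\hat\Omega_l\in\mathbb R^K.$$
4. The server applies $K$-medians to $Y_v=(Y_{1,v},\dots,Y_{m,v})$, $v\notin R$.
5. In the same round, Steps 1–4 are also run with the other three sets. The server permutes the second labeling to agree best with the first outside $R\cup R'$, and uses it to label $R$.

Each machine sends at most $2nK$ numbers.

### 3.2 Trusted machines

Let $0<\epsilon\le1$. At large local degree, a machine fits a block model by the exponential mechanism (McSherry and Talwar, 2007) and scores the nodes against the fit.

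**Algorithm 2.**

1. A *candidate* on machine $i$ is a labeling $g'\in[K]^n$ together with symmetric matrices $B'_l$, $l\in S_i$, with entries in $\{0,\delta,2\delta,\dots,1\}$. The machine draws one with probability proportional to $\exp(\delta^2\epsilon\,\mathcal S/4)$, where
$$\mathcal S=\sum_{l\in S_i}\sum_{u<v}\big[2A_{l,uv}B'_l(g'_u,g'_v)-\rho B'_l(g'_u,g'_v)^2\big].$$
2. With independent Laplace variables $\zeta_{v,k}$ of scale $4K/\epsilon$, it sends
$$Y_{i,v,k}=\frac1d\Big[\sum_{l\in S_i}\sum_uA_{l,vu}B'_l(k,g'_u)+\zeta_{v,k}\Big],\qquad v\in[n],\ k\in[K].$$
3. The server applies $K$-medians to $Y_v=(Y_{i,v,k})_{i,k}$.

At small local degree, a machine instead sketches its paths of length two.

**Algorithm 3.**

1. Machine $i$ keeps each edge independently with probability $\delta$ and superposes its layers into one multigraph. It sets $T_{i,uv}=T_{i,vu}=1$ if $u\ne v$ are the ends of a two-edge path that lies in one layer and forms a whole connected component. All other entries of $T_i$ are zero.
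2. It draws $x_i$ uniformly from $\{\pm1\}^n$. It then draws $y_i\in\{\pm1\}^n$ with independent coordinates and mean $(\epsilon/10)T_ix_i$, and sends $(x_i,y_i)$.
3. The server divides the machines into $I_1,I_2$ by fair coins and forms $\hat M_j=\frac2m\sum_{i\in I_j}y_ix_i^\top$. It computes the top $K$ right singular vectors $V$ of $\hat M_1$ and applies $K$-medians to the rows of $\hat M_2V$.

Each row of $T_i$ has at most one nonzero entry, so Step 2 is well defined and $\|T_i\|\le1$.

**Theorem 1 (Privacy).** *Algorithm 1 under (3), and Algorithms 2 and 3, are one-round $\epsilon$-private protocols.*

## 4 Theoretical analysis

Fix $0<\alpha\le1/(2K)$ and $0<\gamma\le1/12$. Let $\mathcal P$ be the class of parameters $(g,B_1,\dots,B_L)$ satisfying the next two assumptions.

**Assumption 1 (Community sizes).** $n_k\ge\alpha n$ for every $k$.

**Assumption 2 (Average separation).** $\frac1L\sum_{l=1}^L\|B_l(e_a-e_b)\|^2\ge\gamma$ for all $a\ne b$.

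Assumption 2 follows from the rank condition $\sum_lB_l^2\succeq cL\,I$ of Guo et al. (2023). It allows machines without any signal, and it allows every machine to confuse some pair of communities.

Our main result for RR is the following.

**Theorem 2 (Untrusted machines).** *Suppose Assumptions 1 and 2 hold and*

$$\sqrt s\,\theta\ge C_0,\qquad n\theta\ge C_0,\qquad n(q\rho+1-q')\ge\log^4n.\tag{4}$$

*Then, for every $m$, the polynomial-time Algorithm 1 satisfies*

$$\mathbb E\operatorname{err}(\hat g,g)\le e^{-cL\theta}+n^{-9}.$$

*If also $L\theta\ge C\log n$, it recovers all labels with probability at least $1-2n^{-8}$.*

**Remark 1 (Comparison with ppDSC).** The hypotheses (2), with the standing assumption $\rho=o(1)$ of Guo et al., imply (4). The first condition is immediate. By (3), $1-q'\ge n^{-\alpha_1}/2$, which gives the third. For the second, if $\rho\le1-q'$, then

$$n\theta\ge\frac{n^2(1-q')}{2\chi^2}\gtrsim n^{1-\alpha_1}.$$

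Otherwise $\nu\asymp\rho$, and $n\theta\asymp n^2\rho\gtrsim n$.

Moreover, (2) gives $L\theta\gtrsim m\sqrt s\log n$. Thus, whenever (1) applies and $L$ exceeds a constant, Algorithm 1 makes no mistake with high probability.

Eigenspace estimation improves as well. If $\operatorname{err}<\alpha$, the projection distance between the column spaces of $\hat\Theta$ and $\Theta$ is at most $\|\hat\Theta-\Theta\|_F/\sqrt{\alpha n}=\sqrt{2\operatorname{err}/\alpha}$, after matching labels.

**Remark 2 (Knowledge of $\rho$).** An upper bound on $\rho$ within a constant factor suffices, since this only changes the constants. In Algorithm 1, $\rho$ affects the output only through the clipping in Step 2. If $n\theta\ge C\log(nL)$, then (7) below shows that this clipping is inactive with probability at least $1-n^{-10}$, and it can be omitted.

**Theorem 3 (Trusted machines).** *Suppose Assumptions 1 and 2 hold and $0<\epsilon\le1$. Put*

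$$J=\epsilon^2Lsn^3\rho^4=\frac{m\epsilon^2d^4}{ns^2}.$$

*(a) If $\epsilon d\ge C_0$ and $\epsilon n^2\rho\ge C_0$, Algorithm 2 satisfies $\mathbb E\operatorname{err}\le e^{-c\epsilon Ln\rho}$.*

*(b) If $d\le1/2$, the polynomial-time Algorithm 3 satisfies $\mathbb E\operatorname{err}\le Ce^{-cJ}$.*

When $s\le n$, the first condition in (a) implies the second.

**Theorem 4 (Lower bounds).** *The risk $\sup_{\mathcal P}\mathbb E\operatorname{err}$ is at least*

*(a) $ce^{-CL\theta}$ for every estimator based on $\tilde A_1,\dots,\tilde A_L$;*

*(b) $ce^{-C\epsilon Ln\rho}$ for every $\epsilon$-edge-DP estimator based on $A_1,\dots,A_L$;*

*(c) $ce^{-CJ}$ for every one-round $\epsilon$-private protocol, if $\epsilon\le1$ and $d\le1/2$.*

An edge affects only one message, so the output of a one-round $\epsilon$-private protocol is $\epsilon$-edge-DP. Theorems 3 and 4 therefore give the following.

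**Corollary 1.** *Let $\epsilon\le1$, and let $\mathcal R^*$ be the minimax risk over $\mathcal P$ among one-round $\epsilon$-private protocols. Then $ce^{-CE}\le\mathcal R^*\le Ce^{-cE}$, where*

$$E=\begin{cases}m\epsilon d,&\text{if }\epsilon d\ge C_0\text{ and }\epsilon n^2\rho\ge C_0,\\[2pt] m\epsilon^2d^4/(ns^2),&\text{if }d\le1/2.\end{cases}$$

**Remark 3 (The cost of RR).** For $\epsilon\le1$, (3) forces $\theta\le C\epsilon^2n\rho^2$. In the regime of Theorem 3(a), every RR-based method thus loses a factor of order at least $1/(\epsilon\rho)$ in the exponent. In exchange, RR does not require the machines to be trusted.

**Remark 4 (The cost of distribution).** Fix $\epsilon$ and take $s=1$. At a large constant degree, consistent recovery is possible as soon as $m\to\infty$. At degree $1/2$, it is possible if and only if $m/n\to\infty$. A curator holding all layers needs only $m\to\infty$ in both cases, by Theorem 3(a) applied to a single machine.

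## 5 Conclusion

Under (4), one round achieves the pooled exponent of RR-perturbed networks for any number of heterogeneous machines. Over all private mechanisms, the one-round exponent depends sharply on the local degree.

Several points remain open. We determine the exponents only up to constant factors, and we do not prove that (4) is necessary. Corollary 1 omits the range $1/2<d<C_0/\epsilon$, which widens as $\epsilon\to0$, and the case $d>1/2$ with $\epsilon n^2\rho<C_0$. Finally, a direct implementation of Algorithm 2 takes exponential time.

## Appendix A. Main proofs

Let $\Pi=\operatorname{diag}(n_1,\dots,n_K)/n$, and define

$$G_i=\frac1s\sum_{l\in S_i}B_l\Pi B_l,\qquad \Delta_i(a,b)=(e_a-e_b)^\top G_i(e_a-e_b).$$

The entries of $G_i$ and the numbers $\Delta_i(a,b)$ lie in $[0,1]$. By Assumptions 1 and 2,

$$\frac1m\sum_{i=1}^m\Delta_i(a,b)\ge\alpha\gamma\qquad(a\ne b).\tag{5}$$

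Constants hidden in $O(\cdot)$ do not depend on $\delta$, whereas $c_\delta$ and $C_\delta$ may. We choose $\delta$ small first, and then $C_0$ and the lower bound on $n$ large.

We use the following fact twice. If $W$ has rank at most $K$ and $V$ holds the top $K$ right singular vectors of $\hat W$, then

$$\|W(I-VV^\top)\|\le\|\hat W-W\|+\sigma_{K+1}(\hat W)\le2\|\hat W-W\|.\tag{6}$$

### A.1 Proof of Theorem 1

Algorithm 1 post-processes RR.

In Algorithm 2, one edge changes $\mathcal S$ by at most 2, so Step 1 is $\delta^2\epsilon$-edge-DP. Given the candidate, one edge changes the sums in Step 2 by at most $2K$ in total. Step 2 is therefore $(\epsilon/2)$-edge-DP, and composition gives the claim.

In Algorithm 3, condition on the thinning coins and on $x_i$. Adding an edge either destroys at most two path components or creates at most one. Hence at most four rows of $T_i$ change. Each changes the probability of $y_i$ by a factor of at most $(1+\epsilon/10)/(1-\epsilon/10)\le e^{\epsilon/4}$. ∎

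### A.2 Proof of Theorem 2

By Hoeffding's inequality, with probability at least $1-Ce^{-c_\delta n}$, the community proportions in all six sets and in $[n]\setminus(R\cup R')$ are within $\delta$ of those in $[n]$. Fix such a split. Let $\Theta_j$ be the restriction of $\Theta$ to $U_j$, so that $\Pi_j:=\Theta_j^\top\Theta_j/N=\Pi+O(\delta)$.

**Step 1: the local matrix.** Fix a machine $i$. For $j=1,2$, concatenate the blocks $\bar A_l[U_j,U_3]$, $l\in S_i$, into an $N\times sN$ matrix $P_j+X_j$, where $P_j$ is its mean. The matrices $X_1,X_2$ are independent and have independent entries. Also $\|P_j\|\le\sqrt sN\rho$, and

$$sN^2\rho^2(\hat W_i-\mathbb E\hat W_i)=X_1P_2^\top+P_1X_2^\top+X_1X_2^\top.$$

The last condition in (4) says $\beta\log^2n\le\sqrt{n\nu}$. It follows that $\beta\log^2D\le C\sqrt{D\nu}$ for all $D\ge2N$.

Lemma 3 with $H=I$ gives $\|X_2\|\le C\sqrt{sn\nu}$. Apply Lemma 3 again to each of the three products, conditioning on $X_2$ in the last. With probability at least $1-Cn^{-10}$,

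$$\|\hat W_i-\mathbb E\hat W_i\|\le C\,\frac{\sqrt{n\nu}\,\sqrt s\,n\rho+\sqrt s\,n\nu}{sn^2\rho^2}=C\Big(\frac1{\sqrt{s\theta}}+\frac1{\sqrt s\,\theta}\Big)\le\delta.$$

On this event $\|\hat W_i-W_i\|=O(\delta)$, where $W_i=\Theta_1G_i\Theta_2^\top/N$.

**Step 2: the layer weights.** Put $\bar F_j=\Theta_j^\top F_j/N$ and $\Omega_l=\bar F_2^\top B_l\bar F_1$. The columns of $\bar F_j$ have $\ell_1$ norm at most 1, so the entries of $\Omega_l$ lie in $[-1,1]$.

The entries of the layers between $U_1$ and $U_2$ are independent of $F_1,F_2$. Given $F_1,F_2$, the matrices $\hat\Omega_l$ are therefore independent, with mean $\Omega_l$ before clipping. Lemma 2 with $M=N^2$ gives, both before and after clipping,

$$\mathbb P\Big(\max_{a,b}|(\hat\Omega_l-\Omega_l)_{ab}|>\delta\ \Big|\ F_1,F_2\Big)\le p:=2K^2e^{-c_\delta n\theta}.\tag{7}$$

The probability that this happens for at least $\delta s$ layers is at most $2^sp^{\delta s}\le e^{-c'_\delta sn\theta}\le e^{-c'_\delta n}$, by (4). Otherwise $\frac1s\sum_l\|\hat\Omega_l-\Omega_l\|=O(\delta)$.

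Call a machine *good* if this bound and that of Step 1 hold. By Markov's inequality, at least $(1-\delta)m$ machines are good with probability at least $1-C_\delta n^{-10}$. We now condition on all perturbed entries inside $R$ and assume this event.

**Step 3: separation of the scores.** For $v\notin R$, the conditional mean of $Y_{i,v}$ is row $g_v$ of

$$\mu_i=\frac1s\sum_{l\in S_i}B_l\bar F_2\hat\Omega_l.$$

Let machine $i$ be good, and put $\Phi_j=\Theta_j^\top V_j/\sqrt N$. Then $\|\Phi_j\|\le1$. Since $|x-\operatorname{clip}(x,1/\delta)|\le\delta x^2$, we have $\bar F_j=\Phi_j+O(\delta)$. Hence

$$\mu_i=\frac1s\sum_{l\in S_i}B_l\Phi_2\Phi_2^\top B_l\Phi_1+O(\delta).$$

Define

$$D_j=\Pi_j-\Phi_j\Phi_j^\top=\frac1N\Theta_j^\top(I-V_jV_j^\top)\Theta_j,\qquad 0\preceq D_j\preceq I.$$

By (6), $\|\Pi_1^{1/2}G_iD_2^{1/2}\|=\|W_i(I-V_2V_2^\top)\|=O(\delta)$. Thus $G_iD_2=O(\delta)$, and in the same way $G_iD_1=O(\delta)$.

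The matrix $\frac1s\sum_lB_lD_2B_l$ is positive semidefinite. Because $\frac1s\sum_lB_l^2\preceq G_i/\alpha$, its trace is at most $\operatorname{tr}(G_iD_2)/\alpha=O(\delta)$. It follows that

$$\mu_i=G_i\Phi_1+O(\delta),\qquad \mu_i\Phi_1^\top=G_i\Pi+O(\delta).$$

No eigengap of $G_i$ has been used. Consequently,

$$\|(e_a-e_b)^\top\mu_i\|_1\ge\|(e_a-e_b)^\top G_i\Pi\|-O(\delta)\ge\frac\alpha2\Delta_i(a,b)-O(\delta).$$

Sum over the good machines and use (5). The conditional means of $Y_v$ in different communities are then at $\ell_1$ distance at least $\Delta=m\alpha^2\gamma/4$.

**Step 4: fluctuation of the scores.** On every machine, good or not, the entries of $F_2\hat\Omega_l$ are bounded by $2K/\delta$. Write the $\ell_1$ norm on $\mathbb R^K$ as a maximum over $2^K$ sign vectors, and apply Lemma 2 with $M=sN$. The machines are independent, so for $0<\lambda\le c_\delta s\theta$,

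$$\mathbb E\exp\big(\lambda\|Y_v-\mathbb EY_v\|_1\big)\le\exp\Big\{m\Big(K+\frac{C_\delta\lambda^2}{s\theta}\Big)\Big\}.$$

Take $\lambda$ to be a small constant multiple of $s\theta$. Since $s\theta\ge C_0$, the right side is at most $e^{\lambda r/2}$ with $r=\alpha\Delta/20$. By Lemma 1, the expected misclassification rate outside $R$ is at most $2e^{-cL\theta}$.

**Step 5: merging.** The same analysis applies to $R'$. Every community has at least $\alpha n/6$ nodes outside $R\cup R'$. If both labelings make fewer than $\alpha n/100$ mistakes, the correct matching has fewer than $\alpha n/50$ disagreements there, and any other matching has more than $\alpha n/6-\alpha n/50$. The correct one is then selected.

The final rate is therefore always at most $C$ times the sum of the two rates. This gives $\mathbb E\operatorname{err}\le Ce^{-cL\theta}+Cn^{-10}$, and the factors $C$ are absorbed because $L\theta\ge C_0$ and $n$ is large. Exact recovery follows from $\mathbb P(\operatorname{err}>0)\le n\,\mathbb E\operatorname{err}$. ∎

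### A.3 Proof of Theorem 3(a)

**Step 1: the private fit.** Fix a machine and put $M=sn^2$. For a fixed candidate, $\mathbb E\mathcal S=\text{const}-\rho\mathcal D$, where

$$\mathcal D=\sum_{l\in S_i}\sum_{u<v}\big(B'_l(g'_u,g'_v)-B_l(g_u,g_v)\big)^2.$$

Lemma 2 with $\nu=\rho$ gives $\mathbb P(|\mathcal S-\mathbb E\mathcal S|>\delta^2M\rho)\le2e^{-\delta^4M\rho/16}$. A candidate whose score is more than $\delta^2M\rho$ below the maximum is drawn with probability at most $e^{-\delta^4\epsilon M\rho/4}$.

There are at most $e^{C_\delta(n+s)}$ candidates, while $\epsilon M\rho\ge C_0\max(n,s)$. We may thus take a union bound in both estimates. Rounding the true parameters gives a candidate with $\mathcal D\le\delta^2M$. Hence the candidate drawn has $\mathcal D\le4\delta^2M$, except with probability $e^{-c_\delta n\epsilon d}$.

Call the machine *good* in that case. The probability that at least $\delta m$ machines are not good is at most $2^me^{-c_\delta\delta mn\epsilon d}\le e^{-m\epsilon d}$.

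**Step 2: separation.** Give $S_i\times[n]$ the uniform probability measure. In its $L^2$ space define

$$f_a(l,u)=B_l(a,g_u),\qquad f'_k(l,u)=B'_l(k,g'_u),\qquad \mu_{i,a}=(\langle f_a,f'_k\rangle)_{k\in[K]}.$$

Then $\|f_a-f_b\|^2=\Delta_i(a,b)$. On a good machine,

$$\frac1n\sum_v\|f'_{g'_v}-f_{g_v}\|^2\le8\delta^2+\frac1n\le9\delta^2.$$

Each $a$ therefore has an index $k(a)$ with $\|f'_{k(a)}-f_a\|\le3\delta/\sqrt\alpha$, and

$$\|\mu_{i,a}-\mu_{i,b}\|_1\ge\langle f_a-f_b,\,f'_{k(a)}-f'_{k(b)}\rangle\ge\Delta_i(a,b)-6\delta/\sqrt\alpha.$$

By (5), the vectors $\mu_a=(\mu_{i,a})_i$ are $\Delta=m\alpha\gamma/2$ apart, except with probability $e^{-m\epsilon d}$.

**Step 3: fluctuation.** The fit depends on the edges at $v$. Its privacy limits this dependence, as in adaptive data analysis (Dwork et al., 2015).

Let $\xi_{i,v}=\|Y_{i,v}-\mu_{i,g_v}\|_1$, and let $\deg v$ count the edges at $v$ on machine $i$. Deleting those edges changes the probability of any candidate by a factor of at most $e^{\delta^2\epsilon\deg v}$. After deletion, the fit is independent of them. By the Cauchy–Schwarz inequality,

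$$\mathbb Ee^{\lambda\xi_{i,v}}\le\big(\mathbb Ee^{2\delta^2\epsilon\deg v}\big)^{1/2}\max_{\mathfrak c}\big(\mathbb Ee^{2\lambda\xi_{i,v}(\mathfrak c)}\big)^{1/2},$$

where $\xi_{i,v}(\mathfrak c)$ is computed with a fixed candidate $\mathfrak c$.

The first expectation is at most $e^{4\delta^2\epsilon d}$. Take $\lambda=\delta\epsilon d$, with $\delta\le1/(16K)$. In the second expectation:

- the Laplace variables contribute a factor of at most $2^K$;
- the centered edges contribute at most $2^Ke^{4K^2\lambda^2/d}$, by Lemma 2;
- the missing term $u=v$ contributes at most $e^{2K\lambda/n}$.

Therefore

$$\log\mathbb Ee^{\lambda\xi_{i,v}}\le2\delta\lambda+K+2K^2\delta\lambda+K\lambda/n=O(\delta)\lambda,$$

where we used $\epsilon d\ge C_0$. Multiply over the independent machines and apply Lemma 1. This gives $\mathbb E\operatorname{err}\le3e^{-cm\epsilon d}$. The factor 3 is absorbed because $m\epsilon d=\epsilon Ln\rho\ge C_0$. ∎

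### A.4 Proof of Theorem 3(b)

We may assume $J\ge C_0$, since the bound is otherwise trivial for large $C$. Put $\psi=\epsilon s(\delta n\rho)^2/10\le1$, so that $m\psi^2/n=\delta^4J/100$.

**Step 1: the means.** Given a retained path $u$–$w$–$v$ in one layer, the probability that no other retained edge touches its nodes is at least $1-3\delta d$. Summing over $w$ and the layers gives, for $u\ne v$,

$$\mathbb E(y_ix_i^\top)_{uv}=\frac\epsilon{10}\mathbb ET_{i,uv}=\frac\psi n\big(G_i(g_u,g_v)+O(\delta)\big).$$

The diagonal entries have mean zero.

Let $\bar G=\frac1m\sum_iG_i$ and $W=\Theta\bar G\Theta^\top/n$. By Hoeffding's inequality, $\frac2m\sum_{i\in I_j}G_i=\bar G+O(\delta)$ for $j=1,2$, except with probability $Ce^{-c_\delta m}\le Ce^{-c_\delta J}$. Fix such a division of the machines. Every row of $\mathbb E\hat M_j/\psi-W$ then has norm $O(\delta/\sqrt n)$, so this matrix has spectral norm $O(\delta)$.

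**Step 2: the subspace.** Let $z,z'$ be unit vectors. Given $(T_i,x_i)$, the variable $z^\top(y_i-\frac\epsilon{10}T_ix_i)$ is sub-Gaussian with an absolute constant. So is $z^\top T_ix_i$ given $T_i$, because $\|T_i\|\le1$. Hence $(z^\top y_i)(x_i^\top z')$ has bounded sub-exponential norm.

Bernstein's inequality and two $1/4$-nets of the sphere give

$$\mathbb P\big(\|\hat M_1-\mathbb E\hat M_1\|>\delta\psi\big)\le2\cdot81^ne^{-c\delta^2m\psi^2}\le e^{-c_\delta nJ}.$$

Outside this event, (6) yields $\|W(I-VV^\top)\|=O(\delta)$.

Let $w_a$ be the common row of $W$ for community $a$. It occurs at least $\alpha n$ times, so $\sqrt n\,\|w_a(I-VV^\top)\|=O(\delta)$. By (5),

$$\sqrt n\,\|w_a-w_b\|=\|\Pi^{1/2}\bar G(e_a-e_b)\|\ge\alpha^2\gamma.$$

Thus the vectors $\mu_a=\sqrt n\,w_aV$ are at least $\Delta=\alpha^2\gamma/2$ apart in $\ell_1$.

**Step 3: fluctuation.** Condition on $V$, which is independent of $\hat M_2$. Rescaling does not affect $K$-medians, so let $Y_v$ be row $v$ of $\sqrt n\,\hat M_2V/\psi$. Its mean is $\mu_{g_v}+O(\delta)$.

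Since $|y_{i,v}|=1$, each signed sum of the coordinates of $Y_v$ is a sum of at most $m$ independent terms of sub-Gaussian norm $O(\sqrt n/(m\psi))$. For $\lambda=\delta m\psi^2/n=\delta^5J/100$, this gives

$$\log\mathbb Ee^{\lambda\|Y_v-\mu_{g_v}\|_1}\le K+O(\delta)\lambda+O\Big(\frac{\lambda^2n}{m\psi^2}\Big)=O(\delta)\lambda.$$

Lemma 1 completes the proof. ∎

### A.5 Proof of Theorem 4

**A subfamily.** Give each community $k\ge3$ a fixed set of $\lfloor n/K\rfloor$ nodes. The remaining $n'\ge2n/K$ nodes, indexed by $[n']$, lie in communities 1 and 2. Code their labels by $\sigma\in\{\pm1\}^{n'}$, and write $\sigma_e=\sigma_u\sigma_w$ for a pair $e=\{u,w\}\subset[n']$. For $\tau\in[-1,1]^L$, let

$$\mathbb P(A_{l,e}=1)=\rho\Big(\frac12+\frac14\tau_l\sigma_e\Big).\tag{8}$$

Put $B_l(k,k)=1$ for $k\ge3$, and set all remaining entries of $B_l$ to zero.

Since $\|B_l(e_1-e_2)\|^2=\tau_l^2/2$, Assumption 2 holds when $\frac1L\sum_l\tau_l^2\ge1/6$. Call $\sigma$ *admissible* if it satisfies Assumption 1.

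**Reduction to one label.** Let $P_\sigma$ be the law of what the estimator observes, with $\tau$ either fixed or averaged over a prior. Let $\sigma^v$ be $\sigma$ with coordinate $v$ reversed. We claim that, for uniform $\sigma$,

$$\max_v\mathbb E_\sigma\operatorname{KL}(P_\sigma\|P_{\sigma^v})\le I\quad\Longrightarrow\quad\max_{\sigma\text{ admissible}}\mathbb E_{P_\sigma}\operatorname{err}\ge ce^{-2I}.\tag{9}$$

For $u\ne v$, let $p_{uv}(\sigma)$ be the probability that $\hat g$ wrongly decides whether $u$ and $v$ share a community. Reversing $\sigma_v$ reverses the correct answer. The Bretagnolle–Huber inequality gives

$$p_{uv}(\sigma)+p_{uv}(\sigma^v)\ge\tfrac12e^{-\operatorname{KL}(P_\sigma\|P_{\sigma^v})}.$$

The event $|\sum_u\sigma_u|\le n'/4$ has probability at least $1/2$, and on it both $\sigma$ and $\sigma^v$ are admissible. Jensen's inequality conditional on this event gives

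$$\mathbb E_\sigma\big[\mathbf 1\{\sigma\text{ admissible}\}\,p_{uv}(\sigma)\big]\ge e^{-2I}/8.$$

At most $2n^2\operatorname{err}$ ordered pairs are wrongly decided. Summing over $u\ne v$ proves (9).

**Part (a).** Take $\tau_l=1$. Reversing $\sigma_v$ changes at most $Ln$ perturbed edge probabilities, each by $(q+q'-1)\rho/2$. These probabilities lie between $(q\rho+1-q')/4$ and $7/8$. Bounding KL by $\chi^2$, each contributes at most $8\rho^2/\nu$. Hence (9) applies with $I=8L\theta$.

**Part (b).** Take $\tau_l=1$. The data under $\sigma$ and $\sigma^v$ can be coupled to differ in at most $Ln\rho/2$ edges on average. For inputs that differ in $k$ edges, the outputs of an $\epsilon$-edge-DP map have KL divergence at most $k\epsilon$. By joint convexity of KL, (9) applies with $I=\epsilon Ln\rho/2$.

**Part (c).** Let the $\tau_l$ be independent and uniform on $[-1,1]$. Given $\sigma$ and the shared randomness, the messages are independent, so their KL divergences add. We show that each machine contributes at most $C\epsilon^2s^2n^3\rho^4$ on average over $\sigma$.

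*Step 1: differences of the mechanism.* Fix a machine and the shared randomness. Edges outside $[n']$ are independent of $(\sigma,\tau)$, so we absorb them into the mechanism, which remains private.

Let $Q(y\mid A)$ be the density of the message $Y$ with respect to its law on the empty input. For a coordinate $(l,e)$, let $\nabla_{l,e}F(A)$ be the value of $F$ with $A_{l,e}=1$ minus its value with $A_{l,e}=0$. Privacy gives, for almost every $y$ and all $A$,

$$|\nabla_{l,e}Q|\le(e^\epsilon-1)Q\le2\epsilon Q,\qquad |\nabla_{l,e}\nabla_{l,e'}Q|\le(e^{2\epsilon}-1)Q\le7\epsilon Q.\tag{10}$$

*Step 2: the score is of second order.* Fix $v$ and replace $\sigma_v$ in (8) by $t\in[-1,1]$. Let $h_t(y)=\mathbb E_{\tau,A}Q(y\mid A)$, which depends on the other signs. Differentiating an expectation in one Bernoulli parameter applies the corresponding $\nabla$. Thus

$$\partial_th_t=\frac\rho4\sum_l\sum_{u\ne v}\sigma_u\,\mathbb E\big[\tau_l\nabla_{l,uv}Q\big].\tag{11}$$

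For $\tau_l$ uniform on $[-1,1]$, integration by parts gives $\mathbb E[\tau_lf(\tau_l)]=\frac12\mathbb E[(1-\tau_l^2)f'(\tau_l)]$. Applying this to each term of (11), we obtain

$$\partial_th_t(y)=\frac{\rho^2}{32}\,\mathbb E\Big[Q(y\mid A)\sum_l(1-\tau_l^2)Z_l\Big],\qquad Z_l=\sum_{u\ne v}\sum_e\sigma_u\sigma_e\frac{\nabla_{l,e}\nabla_{l,uv}Q(y\mid A)}{Q(y\mid A)}.$$

So $\partial_t\log h_t(Y)$ is the conditional expectation of $\frac{\rho^2}{32}\sum_l(1-\tau_l^2)Z_l$ given $(Y,\sigma)$, with $Z_l$ evaluated at $y=Y$. By the Jensen and Cauchy–Schwarz inequalities, the Fisher information $\mathcal I_t=\int(\partial_th_t)^2/h_t$ satisfies

$$\mathbb E_\sigma\mathcal I_t\le\rho^4s\sum_l\mathbb EZ_l^2.\tag{12}$$

The last expectation includes the uniform signs $\sigma_u$, $u\ne v$.

*Step 3: percolation.* Generate $A_{l,e}=\omega_{l,e}A'_{l,e}$, where independently

$$\omega_{l,e}\sim\operatorname{Bernoulli}(\rho),\qquad A'_{l,e}\sim\operatorname{Bernoulli}\big(\tfrac12+\tfrac14\tau_l\sigma_e\big).$$

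Let $\mathcal H$ be the graph of the pairs $e$ with $\omega_{l,e}=1$ for some local layer $l$. Let $\mathcal C_u$ be the component of $u$ in $\mathcal H$. This is an Erdős–Rényi graph with edge probability at most $s\rho\le1/(2n)$. Comparison with a subcritical branching process gives $\mathbb E|\mathcal C_u|^6\le C$.

Condition on $(\omega,\tau,A,Y)$. The likelihood of the signs involves only the products $\sigma_e$ with $e\in\mathcal H$. Their conditional law is therefore invariant under reversing all signs in any component other than $\mathcal C_v$.

Expand $Z_l^2$ as a sum of monomials $\sigma_{u_1}\cdots\sigma_{u_6}$ over ordered 6-tuples. The coefficients are functions of $(A,Y)$ and are bounded by $49\epsilon^2$, by (10). A monomial has conditional mean zero unless every component other than $\mathcal C_v$ contains an even number of its indices.

With independent uniform signs $\eta_{\mathcal C}$ attached to the components, the number of such tuples equals

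$$\mathbb E_\eta\Big(|\mathcal C_v|+\sum_{\mathcal C\ne\mathcal C_v}\eta_{\mathcal C}|\mathcal C|\Big)^6\le C|\mathcal C_v|^6+C\Big(\sum_u|\mathcal C_u|\Big)^3.$$

Here we used Khintchine's inequality and $\sum_{\mathcal C}|\mathcal C|^2=\sum_u|\mathcal C_u|$. The right side has expectation at most $Cn^3$. Hence $\mathbb EZ_l^2\le C\epsilon^2n^3$, and (12) gives

$$\mathbb E_\sigma\mathcal I_t\le C\epsilon^2s^2n^3\rho^4.$$

*Step 4: conclusion.* By (10) and (11), $|\partial_th_t|\le\epsilon d\,h_t\le h_t$. Therefore $h_t\le e^2h_{t'}$ for all $t,t'$, and

$$\operatorname{KL}(h_1\|h_{-1})\le\int\frac{(h_1-h_{-1})^2}{h_{-1}}\le2e^2\int_{-1}^1\mathcal I_t\,dt.$$

The reverse divergence obeys the same bound. Summing over machines, (9) applies with $I=CJ$.

By Hoeffding's inequality, $\frac1L\sum_l\tau_l^2<1/6$ has probability at most $e^{-L/18}$. Hence

$$\sup_{\mathcal P}\mathbb E\operatorname{err}\ge ce^{-CJ}-e^{-L/18}.$$

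Since $J\le L/n$, the second term is at most half the first once $L$ exceeds a constant $L_0$. For $L\le L_0$ we have $\epsilon Ln\rho\le md\le L_0$, and part (b) already bounds the risk below by a constant. ∎

## Appendix B. Auxiliary lemmas

**Lemma 1 ($K$-medians).** *Let $\mathcal V$ be a set of nodes in which every community has proportion at least $\alpha/2$. Let $Y_v$, $v\in\mathcal V$, and $\mu_1,\dots,\mu_K$ be random vectors, with arbitrary dependence. Put $\xi_v=\|Y_v-\mu_{g_v}\|_1$. Let $\Delta,\lambda>0$ and $r=\alpha\Delta/20$. If $\mathbb Ee^{\lambda\xi_v}\le e^{\lambda r/2}$ for all $v$, then $K$-medians has expected misclassification rate on $\mathcal V$ at most*

$$2e^{-\lambda r/2}+\mathbb P\Big(\min_{a\ne b}\|\mu_a-\mu_b\|_1<\Delta\Big).$$

*Proof.* Let $\bar\xi$ be the average of the $\xi_v$. By the Jensen and Markov inequalities, each of the events $\bar\xi>r$ and $\xi_v>r$ has probability at most $e^{-\lambda r/2}$.

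Suppose that $\bar\xi\le r$ and that the $\mu_a$ are $\Delta$ apart. Choosing in each community the point with the smallest $\xi_v$ gives centers of average cost at most $2r$. The average distance from $\mu_{g_v}$ to the optimal centers is then at most $3r$. Each $\mu_a$ is thus within $6r/\alpha=0.3\Delta$ of a center, which pairs the centers with the communities.

A node with $\xi_v\le r$ is within $0.4\Delta$ of its own center and at least $0.6\Delta$ from the others, so it is labeled correctly. ∎

**Lemma 2 (Weighted sums).** *Let $X_j$ be at most $M$ independent centered variables with variance at most $\nu$ and $|X_j|\le\nu/\rho$. Let $|w_j|\le w$ be fixed weights. Put $Z=(M\rho)^{-1}\sum_jw_jX_j$ and $\vartheta=M\rho^2/\nu$. Then*

$$\mathbb Ee^{\lambda Z}\le e^{\lambda^2w^2/\vartheta}\quad(|\lambda|\le\vartheta/w),\qquad \mathbb P(|Z|>x)\le2e^{-\vartheta x^2/(4w^2)}\quad(0<x\le2w).$$

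*Proof.* Each term of $\lambda Z$ has modulus at most 1. Apply $e^z\le1+z+z^2$ to each term and multiply the expectations. For the tail bound, take $\lambda=\pm\vartheta x/(2w^2)$. ∎

**Lemma 3 (Products).** *Let $X$ be a $p\times k$ matrix with independent centered entries of variance at most $\nu$ and modulus at most $\beta$. Let $H$ be a fixed $k\times p'$ matrix, and put $D=p+p'$. With probability at least $1-D^{-10}$,*

$$\|XH\|\le C\big(\sqrt{D\nu}+\beta\log^2D\big)\|H\|.$$

*Proof.* We use the norm universality inequality of Brailovskaya and van Handel (2024). Let $S$ be a sum of independent centered symmetric $D\times D$ matrices, each of norm at most $R_0$. Let $\Gamma$ be the centered Gaussian matrix with the same covariance. Put $\sigma^2=\|\mathbb ES^2\|$ and $\sigma_*^2=\sup_{\|z\|=\|z'\|=1}\mathbb E(z^\top Sz')^2$. The inequality states that, with probability at least $1-De^{-t}$,

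$$\|S\|\le\mathbb E\|\Gamma\|+C\big(\sigma_*t^{1/2}+R_0^{1/3}\sigma^{2/3}t^{2/3}+R_0t\big).$$

Normalize $\|H\|=1$, and let $S$ be the symmetric dilation of $XH=\sum_{u,j}X_{uj}e_uH_{j\cdot}$. Then we may take $R_0=\beta$, and we have $\sigma^2\le D\nu$ and $\sigma_*^2\le\nu$.

The Gaussian counterpart of $XH$ has independent rows with covariance at most $\nu I$. Adding independent Gaussian rows makes all entries independent $N(0,\nu)$ variables. By Jensen's inequality and the standard Gaussian norm bound, $\mathbb E\|\Gamma\|\le\sqrt\nu(\sqrt p+\sqrt{p'})$.

Take $t=11\log D$ and use $R_0^{1/3}\sigma^{2/3}t^{2/3}\le\sigma+R_0t^2$. ∎
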